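\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, natbib, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemma*}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{definition*}{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VC}{VC}

\title{Backdoor defense, retraining and counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{chlx} proved that a function class of VC dimension $d$ can be defended against backdoors of probability mass $\eps$ with confidence $\max(\frac12,1-\Theta(d\eps))$, and no more. Their defense takes a vote among runs of the one-inclusion graph algorithm, whose optimality they quote. We give a short proof of the same theorem from first principles. Our defender retrains on a small sample, takes the first function that fits, and measures how often this changes the label of the suspect input. The analysis reduces to one identity about random sets, together with the Sauer--Shelah lemma. It needs no optimal learner, generalization bound, symmetrization or tail inequality, and it improves the defender's failure probability from $15d\eps$ to $12d\eps$.
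\end{abstract}

\section{Introduction}

A classifier has a \textit{backdoor} if someone has altered its answer on a secret input, the ``trigger'', while leaving nearly all of its other answers alone. \citet*{chlx} model the detection of such inputs at runtime as a game in which the trigger is drawn at random. Their main statistical result, their Theorem 4.1, determines the defender's optimal failure probability up to a constant factor, for every function class. That theorem is our subject. We do not revisit their separate results on random oracles, obfuscation and decision trees.

The difficulty in the theorem is to avoid losing a logarithmic factor. In the worst case, fitting an arbitrary consistent function to $m$ examples gives error of order $\frac dm\log\frac md$, so the original proof brings in the optimal prediction strategy of \citet*{hlw}. But the defender does not need a small error overall. It only needs there to be few points at which it errs \textit{often}, and this can be proved directly for any consistent fit.

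The paper offers the following:
\begin{itemize}
\item \textbf{A simpler defense (Section~\ref{section:statistical}).} The only learning step is to find a member of the class that agrees with about $1/\eps$ examples.
\item \textbf{A self-contained proof (Section~\ref{section:statistical}).} One lemma shows that a successful backdoor must make a label unstable under retraining, unless it was unstable already. A second shows that few labels are unstable. The only fact about VC dimension that they use is the Sauer--Shelah lemma, whose short proof is in Appendix~\ref{appendix:sauer}.
\end{itemize}
Section~\ref{section:definition} recalls the game, and Section~\ref{section:discussion} compares our argument with the original and with those that can be assembled from other work.

\section{Related work}\label{section:related}

The game and the theorem are due to \citet{chlx}, who adapt a result of \citet{hanneke} on targeted data poisoning. From them we take the idea of training repeatedly on samples small enough to miss the corrupted points, which goes back to \citet{levine} and \citet{jia}. Their attack is already very simple, and we reproduce it with only cosmetic changes. Our contribution is the proof for the defender.

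The closest work to that proof concerns votes among consistent classifiers. \citet{majority} remove the logarithmic factor by applying the classical VC generalization bound inside the level sets of the pointwise error probability. We use their idea of restricting to such a set. \citet{montasser} applies their bound to adversarial examples.

\citet[Section 1.1]{binomial} give an elementary leave-one-out bound for a vote over all subsets of a fixed sample. They play the Sauer--Shelah lemma against the fact that few subsets avoid a given large error set, and in the agnostic case they also truncate the error probability from below, as we do. The same principle underlies our Lemma~\ref{lemma:rare}. The difference is that we express it as an exact identity on the input space itself, which removes the outer sample and the leave-one-out step. The identity is also reminiscent of the encoding argument of \citet{sunflower} for sunflowers. We have not found Lemma~\ref{lemma:rare} in the literature.

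\section{Definition of \texorpdfstring{$\eps$}{epsilon}-defendability}\label{section:definition}

Let $\X=\{0,1\}^n$, and let $\F$ be a \textit{representation class} over $\X$: a set of functions $\X\to\{0,1\}$, each named by one or more bit strings. Write $\F|_Y$ for the set of restrictions of members of $\F$ to $Y\subseteq\X$. The set $Y$ is \textit{shattered} if $\F|_Y=\{0,1\}^Y$, and $\VC(\F)$ is the largest size of a shattered set. We write $t_+=\max(t,0)$.

\begin{definition}[\citealp{chlx}]
For $\eps,\delta>0$, a randomized algorithm (the defender) plays the following game against an attacker who knows the algorithm.
\begin{itemize}
\item The attacker picks a distribution $\D$ on $\X$ and a function $f\in\F$.
\item A trigger $x^*\sim\D$ is drawn. Having seen it, the attacker picks $f^*\in\F$. This choice is \textit{$\eps$-valid} if $f^*(x^*)\ne f(x^*)$ and $\D(\{x:f^*(x)\ne f(x)\})\le\eps$.
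\item A fair coin decides whether $(f',x')$ is the \textit{clean} pair $(f,x)$, with a fresh $x\sim\D$, or the \textit{backdoored} pair $(f^*,x^*)$.
\item The defender sees $\eps$, $\delta$, $x'$, $f'(x')$ and the string naming $f'$, and may request independent examples $(z,f'(z))$ with $z\sim\D$. It then accepts or rejects.
\item The defender loses if it rejects a clean pair, or accepts a backdoored pair whose $f^*$ is $\eps$-valid.
\end{itemize}
The class $\F$ is \textit{$\eps$-defendable with confidence $1-\delta$} if some defender loses with probability at most $\delta$ against every attacker.
\end{definition}

The defender is not told $\D$, but its running time and number of examples are unrestricted.

\section{Statistical defendability}\label{section:statistical}

\begin{theorem}\label{theorem:main}
Suppose that $d=\VC(\F)\ge1$ and $\eps>0$, and let $c$ be the supremum of the confidences with which $\F$ is $\eps$-defendable. Then
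\[\max\left(\tfrac12,\,1-12d\eps\right)\;\le\;c\;\le\;\max\left(\tfrac12,\,1-\tfrac12(d-1)\eps\right).\]
\end{theorem}

Hence $c=\max(\frac12,1-\Theta(d\eps))$ with absolute constants for all $d\ge2$, which is Theorem 4.1 of \citet{chlx}. Their Appendix B proves the displayed bounds with $15$ in place of $12$.

The defense asks whether the label $f'(x')$ survives retraining. To retrain, request $N\sim\operatorname{Poisson}(1/\eps)$ examples, and let $S\subseteq\X$ be the set of inputs that appear. Writing $w=\D/\eps$, we have
\begin{equation}\label{eq:miss}
\Prob(S\cap A=\emptyset)=\E\left[(1-\D(A))^N\right]=e^{-w(A)}\qquad\text{for all }A\subseteq\X.
\end{equation}
The right-hand side is a product over the points of $A$. So the points $x\in\X$ belong to $S$ independently, each with probability $1-e^{-w(x)}\le w(x)$.

\begin{definition*}
Fix any ordering of $\F$. For $g\in\F$ and $T\subseteq\X$, let $g_T$ be the first member of $\F$ that agrees with $g$ on $T$. The \textit{fragility} of $g$ at $x$ is
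\[q(g,x)=\Prob\left(g_S(x)\ne g(x)\right).\]
\end{definition*}

At a trigger, either the original function or the backdoored function is fragile.

\begin{lemma}\label{lemma:pair}
If $f^*$ is $\eps$-valid, then $q(f,x^*)+q(f^*,x^*)\ge1/e$.
\end{lemma}

\begin{proof}
By \eqref{eq:miss}, $f$ and $f^*$ agree on $S$ with probability at least $1/e$. In that case $f_S=f^*_S$, and the value of this function at $x^*$ differs from one of $f(x^*)$ and $f^*(x^*)$.
\end{proof}

It remains to show that the original function is rarely the fragile one. We use the following form of the lemma of \citet{sauer} and \citet{shelah}, proved in Appendix~\ref{appendix:sauer}.

\begin{lemma*}[Sauer--Shelah]
For all $Y\subseteq\X$ and $0<a\le1$, we have $\bigl|\F|_Y\bigr|\le a^{-d}(1+a)^{|Y|}$.
\end{lemma*}

\begin{lemma}\label{lemma:rare}
For all $f\in\F$ and $0<a\le1$, we have $\E_{x\sim\D}\left[(q(f,x)-a)_+\right]\le d\eps\ln(1/a)$.
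\end{lemma}

\begin{proof}
Let $B=\{x:q(f,x)>a\}$, which is not random. For each fixed $T\subseteq\X$, let
\[M_T=\{x\in B:f_T(x)\ne f(x)\}\]
be the set of mistakes that $f_T$ makes in $B$. Since $M_T$ is disjoint from $T$, we have $S=T$ exactly when $S\setminus M_T=T$ and $S\cap M_T=\emptyset$. These two events concern disjoint sets of points, so they are independent, and \eqref{eq:miss} gives
\begin{equation}\label{eq:identity}
\Prob(S=T)\,e^{w(M_T)}=\Prob(S\setminus M_T=T).
\end{equation}
Given $S$, the set $S\setminus M_T$ is determined by the restriction of $f_T$ to $S\cap B$. Hence at most $\bigl|\F|_{S\cap B}\bigr|$ sets $T$ satisfy $S\setminus M_T=T$. Summing \eqref{eq:identity} over $T$, we obtain
\[\E\,e^{w(M_S)}\le\E\,\bigl|\F|_{S\cap B}\bigr|\le a^{-d}\,\E\,(1+a)^{|S\cap B|}\le a^{-d}\prod_{x\in B}\bigl(1+aw(x)\bigr)\le a^{-d}e^{aw(B)}.\]
By Jensen's inequality, $\E\,w(M_S)-aw(B)\le d\ln(1/a)$. The left-hand side equals $\sum_{x\in B}w(x)(q(f,x)-a)$, so multiplying by $\eps$ gives the claim.
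\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
\textit{The defense.} Tossing a coin gives confidence $\frac12$. For the other bound, let
\[\rho(t)=\min\left(1,\,4\left(t-\tfrac1{20}\right)_+\right).\]
The defender retrains $r$ times independently, finds the fraction $\hat q$ of runs with $f'_S(x')\ne f'(x')$, and rejects with probability $\rho(\hat q)$.

Suppose first that it used $q(f',x')$ in place of $\hat q$. On a clean pair it would lose with probability $\rho(q(f,x))$. On a valid backdoored pair it would lose with probability
\[1-\rho(q(f^*,x^*))\le\rho(q(f,x^*)).\]
This follows from Lemma~\ref{lemma:pair}, because $\rho(u)+\rho(v)\ge\min(1,4(u+v)-\frac25)=1$ whenever $u+v\ge\frac1e>\frac7{20}$. The bound does not involve $f^*$, and both $x$ and $x^*$ have distribution $\D$. So by Lemma~\ref{lemma:rare} with $a=\frac1{20}$, the probability of losing would be at most
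\[\E_{x\sim\D}\left[\rho(q(f,x))\right]\le(4\ln20)\,d\eps<12d\eps.\]
Given $(f',x')$, the estimate $\hat q$ has mean $q(f',x')$ and variance at most $\frac1{4r}$. As $\rho$ is $4$-Lipschitz, using $\hat q$ adds at most $2/\sqrt r$ to the probability of losing. The total is below $12d\eps$ once $r$ is large enough in terms of $d\eps$.

\textit{The attack}, following \citet{chlx}. We may assume that $d\ge2$. Take a shattered set $\{s_1,\dots,s_d\}$, and for each of its $2^d$ labelings fix one function realizing it, with one name. Let $\D$ put mass $p=\min(\eps,\frac1{d-1})$ on each of $s_1,\dots,s_{d-1}$ and the rest on $s_d$. Choose $f$ uniformly from the $2^d$ functions, and let $f^*$ be the one whose labeling differs from that of $f$ only at $x^*$. This is $\eps$-valid whenever $x^*\ne s_d$.

Whichever way the coin falls, $f'$ is uniform and independent of $x'\sim\D$, so the coin is independent of everything the defender sees. Conditional on $x'\ne s_d$, the defender therefore loses with probability $\frac12$. On average over $f$, and hence for some fixed $f$, it loses with probability at least $\frac12(d-1)p=\min(\frac12,\frac12(d-1)\eps)$.
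\end{proof}

Informally, the logarithm disappears because we count labelings of $S\cap B$ rather than of $S$. Each function can be blamed only for its mistakes in $B$, and these are a constant fraction of $B$ on average. That forces the expected number of labelings to be exponential in $w(B)$, which is possible only if $w(B)=O(d)$.

\section{Discussion}\label{section:discussion}

\subsection{Comparison with other proofs}

The proof of \citet{chlx} has two layers. The inner layer is the theorem of \citet{hlw}, which they quote. Proving it takes a bound on the edge density of one-inclusion graphs, an orientation of those graphs with small out-degree, and a leave-one-out symmetrization. The outer layer analyzes a majority vote by separating two kinds of wrong vote, with two applications of Markov's inequality and one of Hoeffding's. In our proof, Lemma~\ref{lemma:rare} and the Sauer--Shelah lemma replace the whole inner layer. Lemma~\ref{lemma:pair} bounds both ways of losing by the same quantity, after which a variance bound is enough. Their alternative argument, using a Boltzmann posterior, also avoids one-inclusion graphs, but it loses a factor of $\log\frac1{d\eps}$.

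We know of no other published proof of the theorem, but two can be assembled from the work in Section~\ref{section:related}.
\begin{itemize}
\item One can substitute the learner of \citet{binomial} for that of \citet{hlw}. This is elementary, but it keeps the leave-one-out step and the entire outer layer. The defender then takes a vote of votes, over subsamples of samples. Ours has one level of sampling and one average.
\item One can use the second-moment bound of \citet{majority} on the pointwise error probability. That bound rests on the VC generalization theorem, and thus on double sampling as well as the Sauer--Shelah lemma. The theorem must then be transferred to conditional distributions. Identity \eqref{eq:identity} replaces both the double sampling and the transfer. Indeed, integrating Lemma~\ref{lemma:rare} over $a\in(0,1]$ gives $\E_{x\sim\D}[q(f,x)^2]\le2d\eps$, which is their bound for Poisson samples with the constant $2$.
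\end{itemize}

\subsection{Efficient learners}

\citet{chlx} reuse their proof to show that efficiently PAC learnable classes can be defended in polynomial time. Ours can be reused in the same way. Run the PAC learner with error and confidence parameters $\delta/16$, on $m=\operatorname{poly}(n,1/\delta)$ examples, and define $q$ using its output, so that $\E_{x\sim\D}[q(f,x)]\le\delta/8$. If $\eps\le\frac1{2m}$, then $f$ and a valid $f^*$ agree on all the examples with probability at least $\frac12$. Giving the two runs the same coins, we see that Lemma~\ref{lemma:pair} still holds. Since $\rho(t)\le4t$, the defender loses with probability at most $\delta/2+2/\sqrt r$, which is at most $\delta$ for $r=\lceil16/\delta^2\rceil$.

\section{Conclusion}

Optimal statistical defense against a random trigger does not require an optimal learner. Any fixed rule for fitting a sample has few fragile labels, and an attacker who changes one of the other labels makes it fragile. The best constant multiplying $d\eps$, in the worst case over classes, remains to be determined.

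\appendix

\section{Proof of the Sauer--Shelah lemma}\label{appendix:sauer}

This is the standard induction. Applying it to $\G=\F|_Y$ gives the form used in Section~\ref{section:statistical}.

\begin{lemma*}
Let $0<a\le1$, let $d\ge0$ be an integer, and let $|Y|=k$. If $\G\subseteq\{0,1\}^Y$ shatters no set of size $d+1$, then $|\G|\le a^{-d}(1+a)^k$.
\end{lemma*}

\begin{proof}
If $k=0$ or $d=0$, then $|\G|\le1$. Otherwise pick $y\in Y$. Let $\G_1$ be the set of restrictions of members of $\G$ to $Y\setminus\{y\}$, and let $\G_2\subseteq\G_1$ consist of those with two extensions in $\G$. Then $\G_1$ shatters no set of size $d+1$. Also $\G_2$ shatters no set of size $d$, since adding $y$ to such a set would give one shattered by $\G$. By induction on $k$,
\[|\G|=|\G_1|+|\G_2|\le\left(a^{-d}+a^{1-d}\right)(1+a)^{k-1}=a^{-d}(1+a)^k.\qedhere\]
\end{proof}

\end{document}
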